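\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof of the Approximate Sum Capacity of the Y-Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Gaussian Y-channel, three full-duplex users exchange six private messages through a relay, with no direct links. For reciprocal gains and equal power at all four nodes, Chaaban, Sezgin and Avestimehr determined the sum-capacity within 5/2 bits and within a factor of 3. We give a short proof of this theorem under the same assumptions. It uses no coding theorem beyond the one for the point-to-point Gaussian channel. The upper bound is the point-to-point converse applied twice. In the lower bound, a pigeonhole argument on the circle replaces lattice coding. The two bounds differ by less than 7/4 bits and by a factor of at most 3, and their difference tends to 3/2 bits at high signal-to-noise ratio. With equal gains, the gap is below 1 bit. If the users' encoders ignore the received symbols, the gap is below 1.3 bits, its limit is 1 bit, and the factor is at most 2.
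\end{abstract}

\section{Introduction}
Communication in which each terminal both sends and receives goes back to Shannon's two-way channel \cite{ShannonTWC}. When the two terminals are connected only through a relay, it pays for the relay to decode the sum of their codewords. Using lattice codes in this way, Wilson et al.\ \cite{Wilson} and Nam et al.\ \cite{Nam} came within half a bit per user of the Gaussian capacity. The principle was developed for general networks in \cite{NazerGastpar}.

Relay networks with more users were studied in \cite{Gunduz,Ong} for multicast messages. The Y-channel \cite{LeeLimChun} has three users and a separate message for each ordered pair of users. Chaaban, Sezgin and Avestimehr \cite{CSA11} treated its single-antenna Gaussian version with equal powers. They determined the sum-capacity within 5/2 bits and a factor of 3, with an additive gap that tends to 3/2 bits at high power. For equal gains their gap is below 1 bit. For restricted encoders, which ignore the received symbols, it is at most 2 bits and tends to 1 bit. The journal version \cite{CSA13} gives 2 bits and a factor of 4 in general, and 1 bit in the symmetric and restricted cases. The whole capacity region was approximated in \cite{CS13}.

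The proofs in \cite{CSA11,CSA13} combine cut-set bounds, several genie-aided calculations and a linear program. They also import the nested lattice coding theorem for the two-way relay channel. Simpler routes to such lattice rates are known \cite{OrdentlichErez,Lim}, but each is a substantial argument of its own.

In this paper, we prove all the gap guarantees of \cite{CSA11} listed above, in the same model and without these tools. Let $s$ be the signal-to-noise ratio of the second strongest user, and let $C(x)=\frac12\log(1+x)$. We show that the sum-capacity $C_g$ satisfies
\begin{equation}
\label{Main}
\max\{C(2s),\log s\}\le C_g\le C(2s)+C(4s).
\end{equation}
The two sides differ by less than 7/4 bits and by a factor of at most 3, and their difference tends to 3/2 as $s\to\infty$. The symmetric and restricted cases each take a few more lines.

The proof is shorter for three reasons. First, each genie-aided bound is reduced directly to the point-to-point converse. The side information is essentially that of \cite{CSA11}, and decoding messages one after another is the idea behind the acyclic bound of index coding \cite{BarYossef}. Second, the single upper bound in \eqref{Main} gives both the additive and the multiplicative gap, so no cut-set or broadcast bound is needed. Third, the relay can decode a sum without a lattice code. It suffices that one linear form takes nearly the same value modulo one on all codewords, and the pigeonhole principle supplies such codewords.

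The closest precedents for the third step are Loeliger's averaging argument for lattices in a ball \cite{Loeliger} and the second scheme of \cite{Wilson}, which uses the Minkowski--Hlawka theorem. Recovering a sum through a common linear map is due to K\"orner and Marton \cite{KornerMarton}. Our codebook lies in a translate of a Bohr set, and the pigeonhole count for such sets is standard in additive combinatorics \cite{TaoVu}. The rates we obtain are not new. Our contribution is the short route to them and to the gap.

Section \ref{Model} fixes the model. Section \ref{Upper} contains the upper bounds, and Sections \ref{CDF} and \ref{FDF} the lower bounds. These are compared in Section \ref{Gap}. Section \ref{Restricted} treats restricted encoders, and Section \ref{Summary} concludes. Two standard lemmas are proved in the appendices. Logarithms are to base 2, $x^n=(x_1,\dots,x_n)$, and $\|\cdot\|$ is the Euclidean norm.

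\section{System Model}
\label{Model}
For distinct $j,k\in\{1,2,3\}$, user $j$ has a message $m_{jk}$ for user $k$. The six messages are independent, and $m_{jk}$ is uniform on $\lceil2^{nR_{jk}}\rceil$ values. At time $i=1,\dots,n$, the relay and user $j$ observe
\begin{align}
Y_{ri}&=h_1X_{1i}+h_2X_{2i}+h_3X_{3i}+Z_{ri},\\
Y_{ji}&=h_jX_{ri}+Z_{ji}.
\end{align}
The gains are real and are labeled so that $h_1^2\ge h_2^2\ge h_3^2$. The noise variables are i.i.d.\ $\mathcal N(0,1)$ and independent of the messages. Each of the four nodes obeys the power constraint $\frac1n\sum_i\mathbb E[X_i^2]\le P$.

The relay's input $X_{ri}$ is a function of $Y_r^{i-1}$. For the users there are two cases.
\begin{itemize}
\item[1)] General encoding: $X_{ji}$ is a function of the two messages of user $j$ and of $Y_j^{i-1}$.
\item[2)] Restricted encoding: $X_{ji}$ is a function of these two messages alone.
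\end{itemize}
User $j$ decodes its two incoming messages from $Y_j^n$ and its own two messages. Rates are achievable if the average probability that some message is decoded wrongly can be made to vanish as $n\to\infty$. The supremum of the achievable values of $\sum R_{jk}$ is denoted by $C_g$ in the first case and by $C_r$ in the second, so $C_r\le C_g$.

We put
\begin{equation}
s=h_2^2P.
\end{equation}
Every message starts or ends at user 2 or 3, so $C_g=0$ if $s=0$. From now on we assume $s>0$.

\section{General Y-Channel: Upper Bounds}
\label{Upper}
Our only tool is the converse for the Gaussian channel, in a form that allows feedback and side information.

\begin{lemma}
\label{P2P}
For each $n$, let $W$ be uniform on at least $2^{nR}$ values, and let $S$ be independent of $W$. Let $V_i=T_i+N_i$, where $N_i\sim\mathcal N(0,1)$ is independent of $(W,S,T_i,V^{i-1})$ and $\sum_{i=1}^n\Var(T_i)\le nQ$. If $W$ can be estimated from $(S,V^n)$ with vanishing error probability, then $R\le C(Q)$.
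\end{lemma}
\begin{proof}
This is Fano's inequality and the chain rule. See Appendix \ref{P2PProof}.
\end{proof}

Fix a sequence of codes with vanishing error probability. Split the six messages into
\[
W_1=(m_{21},m_{31},m_{23}),\quad W_2=(m_{12},m_{32},m_{13}),
\]
and let $\rho_1$ and $\rho_2$ be the total rates of these triples. For $\{j,k\}=\{1,2\}$, whenever the code makes no error,
\begin{equation}
\label{Decode}
W_j\ \text{can be computed from}\ (W_k,Y_j^n,Y_3^n).
\end{equation}
Indeed, $W_k$ contains both messages of user $j$, so the decoder of user $j$ yields $m_{kj}$ and $m_{3j}$. Both messages of user 3 are now known, so the decoder of user 3 yields $m_{k3}$.

\begin{lemma}
\label{Down}
$\rho_j\le C((h_j^2+h_3^2)P)$ for $j=1,2$.
\end{lemma}
\begin{proof}
Let $\gamma=(h_j^2+h_3^2)^{1/2}$, and rotate $(Y_{ji},Y_{3i})$ into
\begin{align*}
V_i&=(h_jY_{ji}+h_3Y_{3i})/\gamma=\gamma X_{ri}+N_i,\\
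U_i&=(h_3Y_{ji}-h_jY_{3i})/\gamma.
\end{align*}
The pair $(N_i,U_i)$ is the same rotation of $(Z_{ji},Z_{3i})$, so it consists of two independent $\mathcal N(0,1)$ variables. Moreover, $X_{ri}$ and $V^{i-1}$ depend only on the messages and on noise before time $i$. By \eqref{Decode}, Lemma \ref{P2P} applies with $W=W_j$, $S=(W_k,U^n)$ and $Q=\gamma^2P$.
\end{proof}

\begin{lemma}
\label{Up}
$\rho_1\le C((|h_2|+|h_3|)^2P)$.
\end{lemma}
\begin{proof}
Take $T_i=h_2X_{2i}+h_3X_{3i}$, $N_i=Z_{ri}$, and
\[
S=(W_2,Z_1^n,Z_3^n).
\]
An observer of $(S,V^n)$ knows both messages of user 1, and can run user 1 and the relay step by step. Having found $Y_r^{i-1}$ and $Y_1^{i-1}$, it computes $X_{ri}$ and $X_{1i}$, and then $Y_{1i}$, $Y_{3i}$ and $Y_{ri}=h_1X_{1i}+V_i$. It thus obtains $Y_1^n$ and $Y_3^n$, and hence $W_1$ by \eqref{Decode}. Again, $T_i$ and $V^{i-1}$ depend only on the messages and on noise before time $i$. By the Cauchy--Schwarz inequality, Lemma \ref{P2P} applies with $W=W_1$ and $Q=(|h_2|+|h_3|)^2P$.
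\end{proof}

\begin{theorem}
\label{UB}
$C_g\le\overline C\triangleq C(2s)+C(4s)$.
\end{theorem}
\begin{proof}
Since $h_3^2\le h_2^2$, Lemma \ref{Down} gives $\rho_2\le C(2s)$ and Lemma \ref{Up} gives $\rho_1\le C(4s)$.
\end{proof}

\section{Lower Bound: Complete Decode and Forward}
\label{CDF}
In this section and the next, user 3 is silent, and users 1 and 2 exchange messages with $M=\lceil2^{nR}\rceil$ values each. Both schemes use the same downlink, which is broadcasting with receiver side information as in \cite{Tuncel}.

\begin{lemma}
\label{Forward}
Let $R<C(s)$. Suppose that, for large $n$, users 1 and 2 have codebooks that let the relay decode a value $F(m_{12},m_{21})$ with vanishing error probability. Suppose also that $F$ is one-to-one in each argument when the other is fixed. Then these codebooks and relay power $P$ achieve every sum rate below $2R$, with restricted encoding.
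\end{lemma}
\begin{proof}
The relay sends a random codeword for $F$, and each user has only $M$ candidates. See Appendix \ref{ForwardProof}.
\end{proof}

Let users 1 and 2 take turns, each sending a point-to-point codeword at power $2P$ during half of the block. If $R<\frac12C(2s)$, the relay decodes $F=(m_{12},m_{21})$. Since $\frac12C(2s)\le C(s)$, Lemma \ref{Forward} gives the following bound.

\begin{theorem}
\label{LB1}
$C_r\ge C(2s)$.
\end{theorem}

\section{Lower Bound: Functional Decode and Forward}
\label{FDF}
We now let both users transmit at once, and let the relay decode the sum of their codewords.

\subsection{Codebook generation}
\begin{lemma}
\label{Sum}
Let $0<R<\frac12\log u$. For large $n$, there is a set $\mathcal A\subset\mathbb R^n$ of $\lceil2^{nR}\rceil$ points of norm at most $\sqrt{nu}$ with the following property. For $Z\sim\mathcal N(0,I_n)$, the sum $x+x'$ can be decoded from $x+x'+Z$ with an error probability that vanishes uniformly in $x,x'\in\mathcal A$.
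\end{lemma}
\begin{proof}
Let $G=\frac1n\mathbb Z^n$, and let $\kappa\ge1$ be $n^n$ times the volume of a ball of radius $\sqrt n$. The cubes of side $1/n$ centered on $G$ tile $\mathbb R^n$ and have diameter $\sqrt n/n$. Comparing volumes, a ball of radius $a\sqrt n$ with any center contains at most $\kappa(a+1/n)^n$ points of $G$. If $a\ge1/n$, it contains at least $\kappa(a-1/n)^n$. Fix $b$ with $1<b<2^{-R}\sqrt u$, and put $K=\lceil\kappa b^n\rceil\le2\kappa b^n$.

\emph{The linear form.} Draw $\theta$ uniformly from $[0,n)^n$, independently of $Z$. For each nonzero $d\in G$, the number $\langle\theta,d\rangle$ is uniform modulo one. Let $\mathcal E$ be the event that some nonzero $d\in G$ satisfies
\begin{equation}
\label{Bad}
\|d-Z\|\le\|Z\|\quad\text{and}\quad
\operatorname{dist}(\langle\theta,d\rangle,\mathbb Z)\le 2/K.
\end{equation}
The second condition has probability at most $4/K$. The union bound over the points satisfying the first gives
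\[
\Pr(\mathcal E\mid Z)\le4\left(\frac{\|Z\|/\sqrt n+1/n}{b}\right)^{n}.
\]
Since $\|Z\|/\sqrt n\to1$ in probability and $b>1$, we get $\Pr(\mathcal E)\to0$. Fix $\theta$ with $\Pr(\mathcal E\mid\theta)\le\Pr(\mathcal E)$.

\emph{The codewords.} Cut the circle $\mathbb R/\mathbb Z$ into $K$ equal arcs. Sort the points $x\in G$ with $\|x\|\le\sqrt{nu}$ by the arc that contains $\langle\theta,x\rangle$. Some arc receives at least
\[
\frac{\kappa(\sqrt u-1/n)^n}{K}\ge\frac12\left(\frac{\sqrt u-1/n}{b}\right)^n
\]
points, which exceeds $\lceil2^{nR}\rceil$ for large $n$. Let $\mathcal A$ consist of $\lceil2^{nR}\rceil$ of them.

\emph{The decoder.} Output a point $w+w'$, with $w,w'\in\mathcal A$, that is nearest to $x+x'+Z$. If it is wrong, then
\[
d=(w-x)+(w'-x')
\]
is a nonzero point of $G$ with $\|d-Z\|\le\|Z\|$. Each of $\langle\theta,w-x\rangle$ and $\langle\theta,w'-x'\rangle$ is within $1/K$ of an integer, so $d$ satisfies \eqref{Bad}. Thus every error implies $\mathcal E$.
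\end{proof}

\subsection{Encoding and relaying}
Enumerate $\mathcal A$ as $c(1),\dots,c(M)$. User 1 sends $c(m_{12})/h_1$ and user 2 sends $c(m_{21})/h_2$, each with power at most $u/h_2^2$. By Lemma \ref{Sum}, the relay decodes $F=c(m_{12})+c(m_{21})$, which is one-to-one in each argument. By Lemma \ref{Forward}, every sum rate below
\begin{equation}
\label{Pair}
\min\{\log u,\ \log(1+s)\}
\end{equation}
is then achievable. Taking $u=s$ gives the next bound, which is trivial if $s\le1$.

\begin{theorem}
\label{LB2}
$C_r\ge\log s$.
\end{theorem}

\section{Bounding the Gap}
\label{Gap}
Put $\underline C=\max\{C(2s),\log s\}$. Theorems \ref{UB}--\ref{LB2} show that $\underline C\le C_r\le C_g\le\overline C$, which contains \eqref{Main}.

\subsection{Arbitrary channel gains}
\begin{theorem}
\label{GapG}
For every $s>0$, the bounds $\underline C\le C_g\le\overline C$ satisfy
\[
\overline C\le3\,\underline C,\qquad
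\overline C-\underline C\le\tfrac12\log11<\tfrac74.
\]
Moreover, $\overline C-\underline C\to3/2$ as $s\to\infty$.
\end{theorem}
\begin{proof}
Since $C(4s)\le2C(2s)$, we have $\overline C\le3C(2s)\le3\underline C$. Next,
\[
\overline C-\underline C=\tfrac12\log\min\left\{1+4s,\ \left(2+\tfrac1s\right)\left(4+\tfrac1s\right)\right\}.
\]
The first entry is at most 11 for $s\le5/2$. The second is at most $10.56$ for $s\ge5/2$, and it tends to 8.
\end{proof}

\begin{remark}
The factor 3 in \cite{CSA11} rests on Theorem 2 there, which treats the downlink as a broadcast channel without feedback. General encoders can provide feedback through the uplink, and feedback can enlarge the capacity region of a Gaussian broadcast channel \cite{OzarowLeung}. We neither use nor prove that bound for general encoders.
\end{remark}

\subsection{The symmetric Y-channel}
\begin{theorem}
\label{GapS}
If $h_1^2=h_2^2=h_3^2$, then
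\[
2C(2s)-1<C_r\le C_g\le2C(2s).
\]
\end{theorem}
\begin{proof}
The upper bound is Lemma \ref{Down} for $j=1$ and $j=2$. If $s\le1$, then $C(2s)<1$ and Theorem \ref{LB1} gives the lower bound. If $s>1$, give each pair of users a third of the time, as in \cite{CSA11}. Each user is silent for a third of the time, so we may take $u=3s/2$ in \eqref{Pair}. Both $3s/2$ and $1+s$ exceed $s+\frac12$. Hence $C_r>\log(s+\frac12)=2C(2s)-1$.
\end{proof}

\section{The Restricted Y-Channel}
\label{Restricted}
Our schemes already use restricted encoders, so only the upper bound changes.

\begin{theorem}
\label{GapR}
For every $s>0$, we have $\underline C\le C_r\le\overline C_r\triangleq2C(2s)$, and
\[
\overline C_r\le2\,\underline C,\qquad
\overline C_r-\underline C\le\tfrac12\log6<1.3.
\]
Moreover, $\overline C_r-\underline C\to1$ as $s\to\infty$.
\end{theorem}
\begin{proof}
Now $X_{2i}$ and $X_{3i}$ are independent, so their variances add. In the proof of Lemma \ref{Up} we may therefore take $Q=(h_2^2+h_3^2)P\le2s$. Thus $\rho_1\le C(2s)$, and Lemma \ref{Down} gives $\rho_2\le C(2s)$ as before. The factor 2 follows from $\underline C\ge C(2s)$. Finally,
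\[
\overline C_r-\underline C=\tfrac12\log\min\left\{1+2s,\ \left(2+\tfrac1s\right)^2\right\}.
\]
The first entry is at most 6 for $s\le5/2$. The second is at most $5.76$ for $s\ge5/2$, and it tends to 4.
\end{proof}

Theorems \ref{GapG}--\ref{GapR} contain all the guarantees of \cite{CSA11} listed in the introduction.

\begin{remark}
The usual degradedness argument \cite{CoverThomas} also recovers the 1-bit gap of \cite{CSA13} for restricted encoders. With fresh standard Gaussian noise $\tilde Z^n$, put
\[
\tilde Y_3^n=(h_3/h_2)Y_2^n+(1-h_3^2/h_2^2)^{1/2}\tilde Z^n.
\]
Under restricted encoding, $X_r^n$ depends only on the messages and $Z_r^n$. So $\tilde Y_3^n$ and $Y_3^n$ have the same joint law with the messages. Using $\tilde Y_3^n$ in \eqref{Decode} at most doubles the error probability. Lemma \ref{P2P}, with $W=W_2$, $V^n=Y_2^n$ and $S=(W_1,\tilde Z^n)$, then gives $\rho_2\le C(s)$. Hence $C_r\le C(s)+C(2s)$. Splitting at $s=5/2$ again shows that this bound is within $\frac12\log\frac72<1$ bit of $\underline C$.
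\end{remark}

\section{Summary}
\label{Summary}
For the Gaussian Y-channel with reciprocal gains and equal powers, we have determined the sum-capacity within 7/4 bits and a factor of 3, with smaller gaps for equal gains and for restricted encoders. The converse splits the messages into two triples and treats each as a single point-to-point message. The codebook that lets the relay decode a sum comes from one random linear form and the pigeonhole principle.

\appendices

\section{Proof of Lemma \ref{P2P}}
\label{P2PProof}
Let $\epsilon_n$ be the error probability. By Fano's inequality and the independence of $W$ and $S$,
\begin{align*}
(1-\epsilon_n)nR-1&\le\sum_{i=1}^nI(W;V_i\mid S,V^{i-1})\\
&\stackrel{(a)}{\le}\sum_{i=1}^nI(T_i;V_i)\stackrel{(b)}{\le}nC(Q).
\end{align*}
Step $(a)$ uses the Markov chain $(W,S,V^{i-1})\to T_i\to V_i$. Step $(b)$ uses $I(T_i;V_i)\le C(\Var(T_i))$ and the concavity of $C$. Divide by $n$ and let $n\to\infty$.

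\section{Proof of Lemma \ref{Forward}}
\label{ForwardProof}
We use the point-to-point coding theorem in the following form \cite{Shannon59}. Draw $\lceil2^{nR}\rceil$ codewords independently and uniformly from the sphere of radius $\sqrt{nP}$ in $\mathbb R^n$. If $R<C(h^2P)$, then on the channel $Y=hX+Z$ with $Z\sim\mathcal N(0,1)$, the error probability of nearest neighbor decoding, averaged over the draw, tends to zero.

Assign an independent uniform point of this sphere to each value of $F$. The relay sends the point of the value it has decoded during the next block. Suppose that it sends the point of the true value. User 1 knows $m_{12}$, and the $M$ candidates $F(m_{12},\cdot)$ are distinct. Their points therefore form a random code as above, and user 1 finds $m_{21}$ because $R<C(s)\le C(h_1^2P)$. In the same way, user 2 finds $m_{12}$. Fix an assignment for which the sum of the two error probabilities is at most its average. Errors at the relay add a vanishing term.

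Sending $B$ message pairs in $B+1$ blocks gives the sum rate $2RB/(B+1)$. For fixed $B$, the total error probability vanishes as $n\to\infty$, and $B$ can be arbitrarily large.

\end{document}
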